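\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxed]{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\ball}{\mathbb B}
\newcommand{\sphere}{\mathbb S}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\reg}{\mathfrak r}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\const}{\operatorname{const}}

\title{\textsc{Bandit Phase Retrieval:\\ A Short Proof of the Minimax Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit phase retrieval, an action $a$ from the unit ball of $\R^d$ earns a noisy reward with mean $\ip{a,\theta_\star}^2$. \citet{LH21} proved that the minimax regret over $n$ rounds is $O(d\sqrt{n\log(n)\log(d)})$ and $\Omega(d\sqrt n)$. We give an elementary proof, about a page long, of the stronger upper bound $O(d\sqrt{n\log(d)})$. The algorithm is an unnormalised power iteration that commits as soon as its iterate leaves the unit ball. Its analysis needs neither a warm start nor a concentration inequality. A second short argument, based on integration by parts, shows that the new bound is tight up to a constant factor.
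\end{abstract}

\section{Introduction}

The main theorem of \citet{LH21} says that bandit phase retrieval has regret $\tilde O(d\sqrt n)$, even though a random action reveals very little about the unknown parameter. The existing proofs maintain a unit vector and show that, with high probability, its correlation with the parameter improves from one stage to the next. We avoid this induction by not normalising the vector. It then follows an exact linear recursion, and its length tells the learner when to stop exploring.

\paragraph{Problem setting}
Write $\ball^d_r$ and $\sphere^{d-1}_r$ for the centred Euclidean ball and sphere of radius $r$ in $\R^d$. The learner knows the horizon $n$ and a radius $r\in[0,1]$, but not the parameter $\theta_\star\in\sphere^{d-1}_r$. A policy $\pi$ uses past observations, and possibly randomisation, to select each action $A_t\in\ball^d_1$. The reward is
\[
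X_t=\ip{A_t,\theta_\star}^2+\eta_t\,,
\]
with independent standard Gaussian noise $\eta_t$. After round $n$ the policy also recommends an action $\widehat A_\star\in\ball^d_1$. Its cumulative and simple regret are
\[
\Reg_n(\pi,\theta_\star)=\E\left[\sum_{t=1}^n\left(r^2-\ip{A_t,\theta_\star}^2\right)\right],
\qquad
\reg_n(\pi,\theta_\star)=r^2-\E\left[\ip{\widehat A_\star,\theta_\star}^2\right].
\]
Set $\Reg_n^\star=\sup_{r\in[0,1]}\inf_\pi\sup_{\theta_\star\in\sphere^{d-1}_r}\Reg_n(\pi,\theta_\star)$ and define $\reg_n^\star$ in the same way. When $d=1$ the action $1$ is always optimal, so we assume that $d\geq2$.

\paragraph{Contributions}
The following statements hold for all $d\geq2$ and $n\geq1$. Each occurrence of $\const$ stands for a positive universal constant.

\begin{theorem}\label{thm:main}
$\Reg_n^\star\leq\const d\sqrt{n\log(d)}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
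$\Reg_n^\star\geq n\reg_n^\star\geq\const\min\big(n,\,d\sqrt{n\log(d)}\big)$.
\end{theorem}

\begin{theorem}\label{thm:simple}
$\reg_n^\star\leq\const d\sqrt{\log(d)/n}$.
\end{theorem}

\begin{theorem}\label{thm:nonadaptive}
For some $r\in[0,1]$, every policy $\pi$ that selects $A_1,\dots,A_n$ before seeing any reward has
$\sup_{\theta_\star\in\sphere^{d-1}_r}\reg_n(\pi,\theta_\star)\geq\const\min\big(1,\sqrt{d^3/n}\big)$.
\end{theorem}

Our main contribution is the proof of Theorem~\ref{thm:main}, which is contained entirely in Sections~\ref{sec:alg} and~\ref{sec:proof}. The four theorems correspond to Theorems 1--4 in the arXiv version of \citet{LH21}. The upper bounds are smaller than theirs by a factor of $\sqrt{\log(n)}$, and Theorem~\ref{thm:lower} gains a factor of $\sqrt{\log(d)}$. Theorem~\ref{thm:nonadaptive} is their result with a shorter proof, truncated at $1$ because the simple regret is never larger. Since $\Reg_n^\star\leq n$, we obtain
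\[
\Reg_n^\star=\Theta\left(\min\big(n,\,d\sqrt{n\log(d)}\big)\right).
\]
To our knowledge the exact order was not previously known.

\paragraph{Notation}
We use $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_d$ for the coordinate vectors and $[d]$ for $\{1,\dots,d\}$. For $x\neq0$, the matrix $P_x=I-xx^\top/\norm{x}^2$ projects onto the hyperplane orthogonal to $x$. Throughout,
\[
L=4+\tfrac12\log_2(d)\,,\qquad\text{so that}\qquad L\leq\min(4d,\,7\log(d))\,.
\]

\section{Related work}

\paragraph{Bandit phase retrieval}
\citet{LH21} combine two algorithms. The first assembles a warm start from as many as $d$ orthogonal directions, each found by repeated sampling and testing. The second explores around the warm start and then commits. Both rely on a non-convex least-squares estimator, which is analysed by a covering argument. We keep two of their ideas: probing on either side of the current guess, and using the curvature of the ball to make explore-then-commit efficient. For linear bandits, curvature was used in this way by \citet{RT10}.

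\paragraph{Noisy power methods}
The closest algorithm to ours, and the simplest earlier route to $\tilde O(d\sqrt n)$ that we know, is due to \citet{HHK21}. The idea of running a power method on bandit feedback is theirs, and their results cover general quadratic rewards. They estimate each matrix--vector product from Gaussian probes, bound the errors by concentration, and invoke the analysis of the normalised noisy power method by \citet{HP14}. Their bound has unspecified polylogarithmic factors. What we change is the treatment of the iterate's length, which we use as a stopping rule. The convergence analysis and its high-probability hypotheses then become unnecessary.

Unnormalised iterates are a familiar tool in the analysis of Oja's algorithm \citep{JJK16}. Our bound on the stopping time is a linear instance of the argument of \citet{JGN17} that the starting points which remain near a saddle form a thin set.

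\paragraph{Ridge bandits}
\citet{RHJR24} treat mean rewards $f(\ip{a,\theta_\star})$ for a general link function $f$ by refining the two-stage approach. \citet{RH26a} analyse normalised stochastic gradient descent in the same model. They certify the initial point with a test, and then control drift, martingale and normalisation terms in separate burn-in and learning phases. Both papers state their results for $r=1$ and up to polylogarithmic factors. Table~\ref{tab} compares the approaches.

\paragraph{Lower bounds}
The $\Omega(d\sqrt n)$ bound of \citet{LH21} comes from a stopped change of measure, and their non-adaptive bound from Fano's inequality. We replace both with one recursion for the correlation between the actions and the parameter. Such recursions were obtained from $\chi^2$-type divergences by \citet{RHJR24} and by \citet{SER18}, who proved that finding a leading eigenvector takes $\Omega(\log(d))$ matrix--vector queries. Ours comes from the integration by parts behind the van Trees inequality \citep{GL95}. Fisher information is also used by \citet{RH26b} to prove lower bounds for convex bandits.

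\paragraph{Adversarial setting}
For the bandit PCA problem of \citet{KN19}, \citet{BOS26} obtain regret $\tilde O(\sqrt{dn})$ against rank-one gains. The learner in that model observes the reward without additive noise, so the result does not apply here.

\begin{table}[t]
\centering
\caption{Upper bounds on the regret for bandit phase retrieval. The three middle rows are special cases of results for broader models.}
\label{tab}
\footnotesize
\begin{tabular}{lll}
\toprule
& Regret & Method\\
\midrule
\citet{LH21} & $O(d\sqrt{n\log(n)\log(d)})$ & warm start, least squares\\
\citet{HHK21} & $\tilde O(d\sqrt n)$ & normalised power method\\
\citet{RHJR24} & $\tilde O(d\sqrt n)$ for $r=1$ & warm start, local learning\\
\citet{RH26a} & $\tilde O(d\sqrt n)$ for $r=1$ & two-phase gradient descent\\
Theorem~\ref{thm:main} & $O(d\sqrt{n\log(d)})$ & stopped linear recursion\\
\bottomrule
\end{tabular}
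\end{table}

\section{Heuristics for the stopping rule}

This section is only motivation, and the proofs do not depend on it. Let $v=\theta_\star/r$. By comparing rewards on either side of a point $u\in\ball^d_1$, the learner can evaluate the map $u\mapsto2\ip{u,v}v$ up to Gaussian noise. When this map is iterated, the component along $v$ keeps doubling. The orthogonal component is erased at each step and replaced by fresh noise, so errors in those directions never accumulate.

A random starting point has a component of about $1/\sqrt d$ along $v$, so the iterate leaves the unit ball within about $\log_2\sqrt d$ steps. At that moment it has length at least one, while its orthogonal component is a single step's noise. It therefore points almost along $\pm v$, however the earlier steps went. An unlucky start only delays the exit.

\section{Algorithm for bandit phase retrieval}\label{sec:alg}

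Algorithm~\ref{alg} takes a batch size $m$ and a scale $\gamma$, both tuned in the next section. It probes around a point only while that point lies in $\ball^d_1$, so all of its actions are legal.

\begin{algorithm}[ht]
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>\textbf{input} an integer $m\geq1$ and a scale $\gamma>0$\\
\>draw $U_0$ uniformly from $\ball^d_1$\\
\>\textbf{for} $k=1,2,\dots$\\
\>\>\textbf{for} $i\in[d]$\\
\>\>\>play $(U_{k-1}+e_i)/2$ for $m$ rounds, with total reward $S_i^+$\\
\>\>\>play $(U_{k-1}-e_i)/2$ for $m$ rounds, with total reward $S_i^-$\\
\>\>$U_k=\gamma\sum_{i=1}^d(S_i^+-S_i^-)e_i$\\
\>\>\textbf{if} $\norm{U_k}>1$, play $U_k/\norm{U_k}$ in all remaining rounds
\end{tabbing}
\caption{Power iteration stopped on leaving the unit ball. Play ends after round $n$, even in the middle of an iteration.}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If $\gamma mr^2\geq2$, then the policy $\pi$ in Algorithm~\ref{alg} satisfies
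\[
\Reg_n(\pi,\theta_\star)\leq2dmr^2\left(L+4n\gamma^2\right)\qquad\text{for all }\theta_\star\in\sphere^{d-1}_r\,.
\]
\end{theorem}

\begin{proof}
Let $v=\theta_\star/r$, $\lambda=\gamma mr^2\geq2$ and $\sigma^2=2m\gamma^2$. The mean rewards of $(u+e_i)/2$ and $(u-e_i)/2$ differ by exactly $\ip{u,\theta_\star}\ip{e_i,\theta_\star}$. Hence
\begin{equation}\label{eq:rec}
U_k=\lambda\ip{U_{k-1},v}\,v+\sigma Z_k\,,
\end{equation}
where each coordinate of $\sigma Z_k$ is $\gamma$ times a signed sum of its own block of $2m$ noise variables. The $Z_k$ are thus standard Gaussian vectors, independent of each other and of $U_0$. Extend the noise sequence beyond round $n$, use \eqref{eq:rec} to define $U_k$ for every $k\geq1$, and let $T=\min\{k:\norm{U_k}>1\}$.

\paragraph{Step 1: Exit time}
The density of $\ip{U_0,v}$ on $[-1,1]$ is $f(x)=f(0)(1-x^2)^{(d-1)/2}$. Since $(1-1/d)^{d-1}\geq1/e$, we have $f(x)\geq f(0)/2$ for $|x|\leq1/\sqrt d$. Integrating over this interval gives $f\leq f(0)\leq\sqrt d$.

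By \eqref{eq:rec},
\[
\ip{U_k,v}=\lambda^k\ip{U_0,v}+\sigma\sum_{j=1}^k\lambda^{k-j}\ip{Z_j,v}\,.
\]
If $T>k$, then $|\ip{U_k,v}|\leq1$. Given $Z_1,\dots,Z_k$, this confines $\ip{U_0,v}$ to an interval of length $2\lambda^{-k}$. Therefore $\bbP(T>k)\leq2^{1-k}\sqrt d$, and with $K=\lceil\log_2(2\sqrt d)\rceil$,
\begin{equation}\label{eq:time}
\E[T]=\sum_{k\geq0}\bbP(T>k)\leq K+\sum_{k\geq K}2^{K-k}=K+2\leq L\,.
\end{equation}

\paragraph{Step 2: Exit direction}
By \eqref{eq:rec} we have $P_vU_T=\sigma P_vZ_T$. Since $\norm{U_T}>1$, each round spent playing $U_T/\norm{U_T}$ has regret
\begin{equation}\label{eq:angle}
r^2-\frac{\ip{U_T,\theta_\star}^2}{\norm{U_T}^2}
=r^2\,\frac{\norm{P_vU_T}^2}{\norm{U_T}^2}
\leq r^2\sigma^2\norm{Z_T}^2\,.
\end{equation}
The index $T$ depends on the noise, so $Z_T$ need not be Gaussian. Let $Q_k=\norm{Z_k}^2/d-1$, which has $\E[Q_k^2]=2/d$ and is independent of the event $\{T\geq k\}$. The inequality $x\leq1+x^2/4$ gives
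\[
\E[Q_T]\leq1+\frac14\sum_{k\geq1}\E\left[\mathbf 1\{T\geq k\}\,Q_k^2\right]=1+\frac{\E[T]}{2d}\leq3\,,
\]
where we used $\E[T]\leq L\leq4d$. In other words, $\E[\norm{Z_T}^2]\leq4d$.

\paragraph{Step 3: Regret}
There are at most $2dmT$ rounds of exploration, each with regret at most $r^2$. There are at most $n$ later rounds, each bounded by \eqref{eq:angle}. By \eqref{eq:time},
\[
\Reg_n(\pi,\theta_\star)\leq2dmr^2L+4dnr^2\sigma^2=2dmr^2\left(L+4n\gamma^2\right).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:simple}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r=0$ or $n<L$, then every policy has regret at most $nr^2\leq\sqrt{nL}$. Otherwise run Algorithm~\ref{alg} with
\[
\gamma=\frac12\sqrt{\frac Ln}\qquad\text{and}\qquad m=\left\lceil\frac{2}{\gamma r^2}\right\rceil.
\]
Then $\gamma mr^2\geq2$ and $mr^2\leq4\sqrt{n/L}+1\leq5\sqrt{n/L}$. Theorem~\ref{thm:alg} bounds the regret by
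\[
4dLmr^2\leq20d\sqrt{nL}\leq53d\sqrt{n\log(d)}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
A policy that recommends one of its $n$ actions uniformly at random has simple regret equal to its cumulative regret divided by $n$. Hence
\begin{equation}\label{eq:reduction}
\reg_n^\star\leq\Reg_n^\star/n\,,
\end{equation}
and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The $\log(d)$ in Theorem~\ref{thm:main} counts the doublings needed to raise a correlation from $1/\sqrt d$ to $1$. The next lemma shows that no policy can make the correlation grow faster than geometrically. The reason is that the Fisher information of an action has trace at most four times its mean reward.

\begin{lemma}\label{lem:growth}
Fix a policy and $r\in(0,1]$, and draw $\theta_\star$ from the uniform distribution $\mu$ on $\sphere^{d-1}_r$. Let $A_{n+1}=\widehat A_\star$ and $\rho_t=\E[\ip{A_t,\theta_\star}^2]/r^2$. Then for $1\leq t\leq n+1$,
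\[
\rho_t\leq\frac4{3d}+\frac{16r^4}{3d^2}\sum_{s<t}\rho_s\,.
\]
\end{lemma}

\begin{proof}
Let $\bbP_\theta$ be the law of $H=(A_1,X_1,\dots,A_{t-1},X_{t-1},A_t)$ when the parameter is $\theta\in\R^d$. The policy does not depend on $\theta$, so the density of $\bbP_\theta$ with respect to $\bbP_0$ is
\[
p_H(\theta)=\exp\left(\sum_{s<t}\left(X_s\ip{A_s,\theta}^2-\tfrac12\ip{A_s,\theta}^4\right)\right).
\]
The score at the true parameter is
\[
V=\nabla\log p_H(\theta_\star)=2\sum_{s<t}\eta_s\ip{A_s,\theta_\star}A_s\,.
\]
Its summands are martingale differences, so $\E[\norm V^2]\leq4r^2\sum_{s<t}\rho_s$.

For fixed $H$, integration by parts on the sphere (Lemma~\ref{lem:parts} in Appendix~\ref{app:parts}) gives
\[
\frac d{r^2}\int\ip{A_t,\theta}^2p_H(\theta)\,\mathrm d\mu(\theta)
\leq\int\Big(1+|\ip{A_t,\theta}|\,\norm{\nabla\log p_H(\theta)}\Big)p_H(\theta)\,\mathrm d\mu(\theta)\,.
\]
Integrate this over $H\sim\bbP_0$. The integrands are non-negative and $p_H(\theta)\,\mathrm d\mu(\theta)\,\mathrm d\bbP_0(H)$ is the joint law of $(\theta_\star,H)$, so
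\begin{align*}
d\rho_t
&\leq1+\E\big[|\ip{A_t,\theta_\star}|\,\norm V\big]\\
&\leq1+\E\left[\frac d{4r^2}\ip{A_t,\theta_\star}^2+\frac{r^2}d\norm V^2\right]
\leq1+\frac{d\rho_t}4+\frac{4r^4}d\sum_{s<t}\rho_s\,.
\end{align*}
Solving for $\rho_t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first inequality is \eqref{eq:reduction}. For the second, choose $r^2=\min\big(1,\frac d4\sqrt{\log(d)/n}\big)$. Lemma~\ref{lem:growth} and induction on $t$ give $\rho_t\leq\frac4{3d}\big(1+\frac{16r^4}{3d^2}\big)^{t-1}$. Since $d\geq2$,
\[
\rho_{n+1}\leq\frac4{3d}\exp\left(\frac{16nr^4}{3d^2}\right)\leq\frac43\,d^{-2/3}\leq\frac67\,.
\]
The simple regret of any policy, averaged over $\theta_\star\sim\mu$, is therefore $r^2(1-\rho_{n+1})\geq r^2/7$. It follows that $n\reg_n^\star\geq\frac1{28}\min\big(n,\,d\sqrt{n\log(d)}\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
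Choose $r^2=\min\big(1,\sqrt{d^3/(32n)}\big)$. The actions $A_1,\dots,A_n$ are now independent of $\theta_\star$, so $\rho_s\leq1/d$ for $s\leq n$. By Lemma~\ref{lem:growth},
\[
\rho_{n+1}\leq\frac4{3d}+\frac{16nr^4}{3d^3}\leq\frac23+\frac16\,,
\]
and the average simple regret is at least $r^2/6$.
\end{proof}

\section{Discussion}

\paragraph{Unknown radius}
\citet{LH21} remark that their learner can estimate $r$ instead of being told it. This remains true at the sharper rate. Algorithm~\ref{alg} depends on $r$ only through $m$, and Appendix~\ref{app:radius} shows how to choose $m$ from data at the cost of a constant factor.

\paragraph{Computation}
The algorithm solves no optimisation problem. It stores $O(d)$ numbers and uses $O(d)$ arithmetic operations per round.

\paragraph{Other noise distributions}
The proof of Theorem~\ref{thm:alg} uses Gaussianity only to evaluate $\E[Q_k^2]$. For any i.i.d.\ noise with mean zero, unit variance and finite fourth moment, this quantity is still $O(1/d)$. Theorems~\ref{thm:main} and~\ref{thm:simple} then hold with a constant that depends on the fourth moment.

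\paragraph{Higher rank}
Step 2 relies on $\theta_\star\theta_\star^\top$ annihilating every direction orthogonal to $\theta_\star$. At higher rank some of these directions persist between iterations, so our argument does not by itself recover the general results of \citet{HHK21}.

\appendix

\section{Technical lemma}\label{app:parts}

The following standard calculation is used only for the lower bounds.

\begin{lemma}\label{lem:parts}
Let $\mu$ be uniform on $\sphere^{d-1}_r$ with $r>0$, let $a\in\ball^d_1$, and let $p:\R^d\to(0,\infty)$ be smooth. Then
\[
\frac d{r^2}\int\ip{a,\theta}^2p(\theta)\,\mathrm d\mu(\theta)
\leq\int\Big(p(\theta)+|\ip{a,\theta}|\,\norm{\nabla p(\theta)}\Big)\,\mathrm d\mu(\theta)\,.
\]
\end{lemma}

\begin{proof}
The vector field $F(\theta)=a-\ip{a,\theta}\theta/r^2$ equals $P_\theta a$ on the sphere, so it is tangent there and $\norm F\leq1$. Its Jacobian is $DF=-(\theta a^\top+\ip{a,\theta}I)/r^2$, and its surface divergence is
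\[
\operatorname{tr}(P_\theta\,DF)=-(d-1)\ip{a,\theta}/r^2\,.
\]
Also $\ip{F,a}=\norm a^2-\ip{a,\theta}^2/r^2$. By the product rule, the tangent field $\ip{a,\theta}\,p\,F$ has surface divergence
\[
\left(\norm a^2-\frac d{r^2}\ip{a,\theta}^2\right)p+\ip{a,\theta}\ip{F,\nabla p}\,.
\]
The sphere has no boundary, so this integrates to zero by the divergence theorem. The claim follows from $\norm a\leq1$ and $\norm F\leq1$.
\end{proof}

\section{Unknown radius}\label{app:radius}

We let the time needed to collect a fixed total reward serve as the batch size. A preliminary phase that estimates the norm is also used by \citet{ZHC25} for linear bandits.

\begin{theorem}
There is a policy $\pi$, depending only on $d$ and $n$, with $\Reg_n(\pi,\theta_\star)\leq\const d\sqrt{n\log(d)}$ for all $\theta_\star\in\ball^d_1$.
\end{theorem}

\begin{proof}
Let $r=\norm{\theta_\star}$, $\gamma=\frac12\sqrt{L/n}$ and $b=2/\gamma=4\sqrt{n/L}$. The policy begins by cycling through $e_1,\dots,e_d$. Its total reward after $j$ cycles is $jr^2+N_j$, where $(N_j)$ is a centred Gaussian random walk with step variance $d$. As before, extend the noise beyond round $n$, and let
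\[
M=\min\{j:jr^2+N_j\geq2b\}\,.
\]
After $M$ cycles the policy runs Algorithm~\ref{alg} with scale $\gamma$ and $m=M$.

If $r^2\leq d/b$, then the regret is at most $nd/b=d\sqrt{nL}/4$. Assume from now on that $d/r^2<b$, which implies $b>1$. For $j\geq4b/r^2$, the Gaussian tail bound gives
\[
\bbP(M>j)\leq\bbP(N_j\leq-jr^2/2)\leq\exp\left(-\frac{jr^4}{8d}\right).
\]
Summing over $j$ yields $r^2\E[M]\leq4b+1+8d/r^2\leq13b$.

If $Mr^2<b$, then $N_j>b$ for some $j\leq b/r^2$. By Kolmogorov's maximal inequality this has probability at most $d/(br^2)$, so it contributes at most $nd/b$ to the regret.

If $Mr^2\geq b$, then Theorem~\ref{thm:alg} applies conditionally on $M$, because the subsequent noise is independent of $M$. It bounds the regret of the second phase by $4dLMr^2$. The first phase costs at most $dMr^2$. Altogether,
\[
\Reg_n(\pi,\theta_\star)\leq13b\,(d+4dL)+\frac{nd}b\leq\const d\sqrt{n\log(d)}\,.\qedhere
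\]
\end{proof}

\end{document}
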